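# An Asymptotically Sharp Coupon Collector Bound for Optimal Poisson Intensities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $A$ be a non-trivial increasing event of a finite Poisson process on a Polish space, and let $P(a)$ be the supremum of its probability over all intensity measures of total mass $a$. The equation $P(a)=\exp\{-ne^{-a/n}\}$ defines an effective number of coupons $n=n(a)$. We prove that, once $m=a/n(a)$ is large, a further increase of the mass can raise $n$ by a factor of at most $1+O(\sqrt{\log m/m})$. The constant is absolute, and no symmetry or locality of $A$ is assumed. Conversely, every positive non-increasing function is, at its continuity points, a high intensity limit of $n$. In particular, for fixed $0<\gamma\le1$, a probability of $\exp\{-a^{1-\gamma}\}$ at a large mass $a$ can always be raised to $1-o(1)$ at mass $(1+o(1))a/\gamma$, and the factor $1/\gamma$ is best possible. These results follow from an inequality for a fixed intensity measure, in which a limited number of deterministic points may be added.

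**Key-words:** Poisson process, optimisation on measures, high intensity, increasing events, sharp thresholds, coupon collector, hypercontractivity

**AMS Subject Classification** Primary: 60G55, 60C05. Secondary: 49K45, 60D05, 60E15.

## 1 Introduction

Random points are often scattered in order to meet a requirement. Stations must cover a territory, an inscribed polytope must come close to a convex body, or the information matrix of a design must exceed a given matrix. Such requirements are *increasing events*: additional points never destroy them. Suppose that the points form a Poisson process $\Pi$ on a space $X$, and that its intensity measure $\mu$ is ours to choose, subject to the expected number of points. The best attainable probability of an event $A$ is then

$$P(a)=\sup\{\mathbf P_\mu(A):\ \mu(X)=a\}. \tag{1.1}$$

Molchanov and Zuyev [15] studied such fixed total mass problems for general functionals and asked how they behave as $a$ grows. Their answer requires a localised functional and a priori regularity of the optimal measures. Here we assume only that $A$ is increasing, and determine to leading order which functions $P$ can arise.

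The simplest example is the coupon collector, where each of $n$ sites must be occupied. Equal masses are optimal, and $P(a)=(1-e^{-a/n})^n$, so that $-\log P(a)\sim ne^{-a/n}$ for large $a/n$ (cf. [5]). For any non-trivial increasing event we define the *effective number of coupons* $n(a)>0$ by

$$P(a)=\exp\{-n(a)\,e^{-a/n(a)}\}. \tag{1.2}$$

Thresholds are usually studied along a fixed family of product measures. Every increasing event then has a threshold [2], which may be coarse. Sharpness follows from symmetry when the bias is not too small [9], or from the absence of small decisive sets of points [7]; see [3, 8, 14] for recent progress. These sharpness results concern probabilities that are not too close to 0 or 1. For events of probability $e^{-g}$ which no $O(g)$ points can boost, Keevash, Lifshitz, Long and Minzer [12] reach probability $1/2$ by multiplying the bias by a power of $g$. The theorem of Park and Pham [16] locates every threshold up to a logarithmic factor. In proposing that statement, Kahn and Kalai [10] suggested that the dual tribes event, which is a coupon collector, should be roughly the worst case. We show that in Problem (1.1) it is the worst case, with the exact exponent, from stretched exponentially small probabilities to probabilities near 1.

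Section 2 analyses an auxiliary optimisation problem on the discrete cube. In Section 3 we deduce the basic inequality. If $\mathbf P_\mu(A)\ge\exp\{-ke^{-L}\}$ and $t\ge1$, then adding at most $k$ suitable deterministic points makes the probability of $A$ under $t\mu$ at least

$$\exp\{-ke^{-(1-o(1))tL}\}\qquad\text{as }L\to\infty,$$

uniformly in $A$, $\mu$, $k$ and $t$.

Section 4 returns to (1.1). The main result, Theorem 4.1, gives

$$n(b)\le\Big(1+C\sqrt{\tfrac{\log m}{m}}\Big)\,n(a)\qquad\text{for all }b\ge a,$$

provided $m=a/n(a)$ exceeds an absolute constant. Theorem 4.2 shows that monotonicity is the only constraint on the high intensity limits of $n$. We also obtain Gumbel bounds for both tails of the optimised threshold. They say nothing within a distance $O(a\log\log a/\log a)$ of its centre, and we do not claim that the error terms have the optimal order. Section 5 contains applications.

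Several ingredients have known origins. Applying hypercontractivity to differences goes back to [11]. Hypercontractivity for functions that are insensitive to added points is due to [12], see also [13]. Its use with large exponents is in the spirit of [1], and proving a functional inequality through its extremal functions follows [17]. The only deep result used without proof is Theorem 2.5, taken from [12].

We use the following notation:

- $X$: a Polish space;
- $\mathcal N$: the finite counting measures on $X$, with $|\xi|=\xi(X)$;
- $A$: a measurable subset of $\mathcal N$, called *increasing* if $A+\xi\subseteq A$ for all $\xi\in\mathcal N$, and *non-trivial* if $A\ne\emptyset,\mathcal N$;
- $\mathbf P_\mu,\mathbf E_\mu$: probability and expectation for the Poisson process $\Pi$ with finite intensity measure $\mu$;
- $\Omega$: the subsets of $[N]=\{1,\dots,N\}$, with $x_i=\mathbb 1_{i\in x}$;
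- $\pi_p$: the measure on $\Omega$ that includes each element independently with probability $p$;
- $h_S(x)=h(x\cup S)$ for a function $h$ on $\Omega$, and $\mathcal A_S=\{x:\ x\cup S\in\mathcal A\}$ for $\mathcal A\subseteq\Omega$;
- $h_0(x)=h(x\setminus\{i\})$, $h_1(x)=h(x\cup\{i\})$ and $D_ih=h_1-h_0$, where the index $i$ is clear from the context;
- $C,C_0,C_1,\dots$: absolute constants, where $C$ may change from line to line.

## 2 Optimisation on the discrete cube

In this section we look for a function, supported on a given event, whose average under thinning is as large as possible. Points may be added to the event at a small price. Optimality forces the averaged function to have very few large increments.

### 2.1 Necessary conditions for extremum

Fix $1<t\le2$ and $r\ge10$, and put

$$s=1-\frac1t,\qquad q=tr-5(t-1),\qquad \theta=\frac qr-1=(t-1)\Big(1-\frac5r\Big).$$

Then $r\le q\le2r$ and

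$$(1-s)(q-1)=r-1-4s. \tag{2.1}$$

Let $0<p\le1/(4r)$. Let $\mathbf y$ have distribution $\pi_{tp}$, and obtain $\mathbf x$ from $\mathbf y$ by deleting each element independently with probability $s$. Thus $\mathbf x$ has distribution $\pi_p$. The thinning operator

$$T\phi(y)=\mathbf E[\phi(\mathbf x)\mid\mathbf y=y]$$

does not depend on $p$. Inside expectations, functions built from images under $T$ are evaluated at $\mathbf y$, and the others at $\mathbf x$. Write $\|\cdot\|_q$ for the norm of $L^q(\pi_{tp})$, and for $f\ge0$ put

$$\|f\|_*=\max_{S\subseteq[N]}e^{-|S|}\,\mathbf Ef_S .$$

Let $\mathcal A\subseteq\Omega$ be non-empty and increasing, let $0\le\kappa\le1/2$, and put $\eta=\kappa s/r$. Consider the problem

$$r\log\|T\phi\|_q-\log\|\phi^r\|_*-\eta|J|\ \longrightarrow\ \sup \tag{2.2}$$

over all $J\subseteq[N]$ and all non-zero $\phi\ge0$ that vanish outside $\mathcal A_J$. The objective is unchanged by scaling $\phi$. By compactness, the supremum $\Lambda(p)$ is attained and is continuous in $p$.

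**Theorem 2.1.** *Let $(J,\phi)$ solve (2.2), normalised so that $f=\phi^r$ has $\|f\|_*=1$. Put $\psi=T\phi$ and $Z=\mathbf E\psi^q$. Then $\phi$ is increasing,*

$$\mathbf Ef=1,\qquad \mathbf Ef_S\le e^{\kappa|S|}\quad\text{for all }S, \tag{2.3}$$

*and*

$$f(x)=Z^{-1}\phi(x)\,\mathbf E[\psi(\mathbf y)^{q-1}\mid\mathbf x=x]. \tag{2.4}$$

*Proof.* By optimality, every $\chi\ge0$ that vanishes outside $\mathcal A_{J\cup S}$ satisfies

$$\|T\chi\|_q^r\le e^{\eta|S|}\,\|\chi^r\|_*\,\|\psi\|_q^r. \tag{2.5}$$

*Step 1: Lagrange multipliers.* The function $\phi$ is positive on $\mathcal A_J$. Indeed, raising a zero value to a small $c>0$ changes $\|\phi^r\|_*$ by $O(c^r)$. It increases $Z$ by at least a positive multiple of $c$, because $\psi([N])>0$ and every $x$ is a possible thinning of $[N]$.

Hence $(r/q)\log Z$ is a smooth function of the values of $f$ on $\mathcal A_J$ near the optimum. It is maximised under the linear constraints $\mathbf Ef_S\le e^{|S|}$. The Kuhn–Tucker conditions give

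$$Z^{-1}\phi(x)\,\mathbf E[\psi^{q-1}\mid\mathbf x=x]=f(x)W(x),\qquad W(x)=\sum_{S\subseteq x}w_S, \tag{2.6}$$

where $w_S\ge0$, and $w_S>0$ only if $\mathbf Ef_S=e^{|S|}$. Both sides of (2.6) vanish outside $\mathcal A_J$. Taking expectations gives $\mathbf E[fW]=1$.

*Step 2: only $S=\emptyset$ carries a multiplier.* Fix $S$, and for $U\subseteq S$ let $\phi^U(x)=\phi((x\setminus S)\cup U)$. This function vanishes outside $\mathcal A_{J\cup U}$, and

$$\psi_S=\sum_{U\subseteq S}(1-s)^{|U|}s^{|S\setminus U|}\,T\phi^U .$$

Suppose that $1\le u\le e^{2/r}$ and $v\ge1$ satisfy

$$\|T\phi^U\|_q\le u^{|U|}v^{|S\setminus U|}\|\psi\|_q\qquad\text{for all }U\subseteq S. \tag{2.7}$$

Condition (2.6) on $\mathbf x\supseteq S$ and use the inequalities of Hölder and Minkowski:

$$\mathbf E(fW)_S=Z^{-1}\mathbf E\big[T\phi^S\cdot\psi_S^{q-1}\big]\le\big[u\,(sv+(1-s)u)^{q-1}\big]^{|S|}.$$

The bound $e^z\le1+z+z^2$ for $|z|\le1$, applied to a centred Bernoulli variable, gives

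$$\log(s+(1-s)u)\le(1-s)(1+s\log u)\log u .$$

Also $sv+(1-s)u\le(s+(1-s)u)e^{s(v-1)}$. With (2.1) and $\log u\le2/r$ we obtain

$$\mathbf E(fW)_S\le\big[u^{r-2s}e^{qs(v-1)}\big]^{|S|}. \tag{2.8}$$

Conditioning on the absence of the elements of $S\setminus U$ shows that

$$\|(\phi^U)^r\|_*\le e^{|U|}(1-p)^{-|S\setminus U|}.$$

By (2.5), condition (2.7) therefore holds with $u=e^{(1+\eta)/r}$ and $v=(1-p)^{-1/r}\le1+2p/r$. The logarithm of the bracket in (2.8) is then at most

$$(1+\eta)(1-2s/r)+4sp\le1-s/(2r).$$

So $\mathbf E(fW)_S<e^{|S|}$ for all $S\neq\emptyset$, while $\mathbf E(fW)_\emptyset=1$. If $w_S>0$ for some $S\ne\emptyset$, then

$$\mathbf E[fW^2]=\sum_Sw_Sp^{|S|}\,\mathbf E(fW)_S<\sum_Sw_Sp^{|S|}\,\mathbf Ef_S=\mathbf E[fW]=1 .$$

This is impossible, since $1=(\mathbf E[fW])^2\le\mathbf Ef\cdot\mathbf E[fW^2]$ and $\mathbf Ef\le1$. Hence $W=w_\emptyset>0$. It follows that $\mathbf Ef=1$ and $W=1$, which proves (2.4).

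*Step 3: monotonicity.* Fix $i$. By Step 1, $\phi_1>0$ wherever $\phi_0>0$. Suppose that the maximum $\rho$ of $\phi_0/\phi_1$ over these points exceeds 1. Then

$$\psi_1=s\psi_0+(1-s)T\phi_1\ge\big(s+(1-s)/\rho\big)\psi_0\ge\rho^{-(1-s)}\psi_0 ,$$

so $\psi\le\rho^{1-s}\psi_1$ everywhere. Given $\mathbf x=x$, the law of $\mathbf y\setminus\{i\}$ does not depend on $x_i$, and $i\in x$ forces $i\in\mathbf y$. Applying (2.4) at both ends of an edge where $\rho$ is attained gives $\rho^{r-1}\le\rho^{(1-s)(q-1)}$. This contradicts (2.1).

*Step 4: the bound in (2.3).* Let $\gamma$ be the maximum of $|S|^{-1}\log\mathbf Ef_S$ over $S\ne\emptyset$, so that $0\le\gamma\le1$. By monotonicity $\phi^U\le\phi_U$, and $\|f_U\|_*\le e^{\gamma|U|}$. Thus (2.7) holds with $u=e^{(\gamma+\eta)/r}$ and $v=1$. Now (2.8) gives $\gamma\le(\gamma+\eta)(1-2s/r)$, whence $\gamma\le\kappa$. □

**Corollary 2.2.** *Every $\phi\ge0$ satisfies $\|T\phi\|_q^r\le\|\phi^r\|_*$.*

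*Proof.* Take $\mathcal A=\Omega$ and $\kappa=0$. The optimal $f$ is increasing and $\mathbf Ef_{\{i\}}\le\mathbf Ef$ for all $i$. So $f$ is constant and $\Lambda(p)=0$. □

### 2.2 Differences of the optimal function

Let $0<\delta\le1/2$ and $0<\kappa\le2^{-r}/5$, and put

$$\varepsilon=3\,(8r/\delta)^{2r}(5\kappa)^\theta. \tag{2.9}$$

In the notation of Theorem 2.1, define for each $i$

$$z_i=\mathbf ED_if,\qquad B_i=\{\psi_1^q>e^\delta\psi_0^q\},\qquad b_i=Z^{-1}\mathbf E[\psi_1^q\,\mathbb 1_{B_i}].$$

The next lemma is the source of the sharp exponent, since $\theta$ is close to $t-1$ for large $r$.

**Lemma 2.3.** *For every $i$ one has $b_i\le\varepsilon z_i$.*

*Proof.* Put $\lambda=1/(5\kappa)\ge2^r$ and $c=\lambda^{1/r}-1\ge\lambda^{1/r}/2$. The function $\chi=\phi+c\,x_iD_i\phi$ vanishes outside $\mathcal A_J$, and $T\chi=\psi+c\,y_iD_i\psi$.

By convexity, $(1+cz)^r\le1+\lambda z$ for $0\le z\le1$. Together with $\phi_1^{r-1}D_i\phi\le D_if$, this gives

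$$\chi^r\le f+\lambda x_iD_if .$$

If $|S|=j\ge1$, then (2.3) and monotonicity yield

$$\mathbf E(D_if)_S=\frac{\mathbf Ef_{S\cup\{i\}}-\mathbf Ef_{S\setminus\{i\}}}{1-p}\le2(e^{2\kappa j}-1)\le4\kappa(e^j-1).$$

Hence $\mathbf E(\chi^r)_S\le1+(\kappa+4\lambda\kappa)(e^j-1)\le e^j$, and so $\|\chi^r\|_*\le1+\lambda pz_i$. Similarly $z_i\le4\kappa$, so $\lambda pz_i\le1$.

Since $q/r\le2$, inequality (2.5) with $S=\emptyset$ gives

$$Z+tp\,c^q\,\mathbf E(D_i\psi)^q\le\mathbf E(T\chi)^q\le(1+3\lambda pz_i)Z .$$

Therefore $\mathbf E(D_i\psi)^q\le3\cdot2^q\lambda^{-\theta}z_iZ$. On $B_i$ we have

$$D_i\psi\ge(1-e^{-\delta/q})\psi_1\ge\frac{\delta}{2q}\,\psi_1 .$$

Thus $b_i\le3(4q/\delta)^q\lambda^{-\theta}z_i\le\varepsilon z_i$. □

**Lemma 2.4.** *If $\varepsilon\le1/(2r)$ and $p<1/(4r)$, then the lower right derivative of $\Lambda$ with respect to $\log p$ is at least $(s/r)\,p\sum_iz_i$.*

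*Proof.* Keep $(J,\phi)$ fixed and vary $p$. The resulting objective lies below $\Lambda$ and touches it at the given $p$. By (2.3), the maximum defining $\|f\|_*$ is attained only at $S=\emptyset$. So this objective is differentiable in $\log p$, with derivative

$$p\sum_i\Big(\frac{rt}{q}h_i-z_i\Big),\qquad h_i=Z^{-1}\mathbf ED_i(\psi^q).$$

Condition (2.4) on $i\in\mathbf x$ and on $i\notin\mathbf x$. As $\psi$ is increasing,

$$\mathbf Ef_1=Z^{-1}\mathbf E[T\phi_1\cdot\psi_1^{q-1}],\qquad \mathbf Ef_0\ge Z^{-1}\mathbf E\psi_0^q .$$

Since $T\phi_1=\psi_1+(t-1)D_i\psi$, it follows that

$$z_i\le h_i+(t-1)Z^{-1}\mathbf E[\psi_1^{q-1}D_i\psi].$$

On $B_i$ the last integrand is at most $\psi_1^q$. Outside $B_i$ it is at most $2\psi_0^{q-1}D_i\psi\le(2/q)D_i(\psi^q)$.

Put $w=(t-1)/q$, so that $s/r\le w\le1/10$. Lemma 2.3 and $\varepsilon\le1/q$ give $z_i\le(1+2w)h_i+wz_i$. As $rt/q=1+5w$, we conclude that

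$$\frac{rt}qh_i\ge\frac{(1+5w)(1-w)}{1+2w}\,z_i\ge(1+w)z_i .\qquad\square$$

### 2.3 From functions to events

For a function $h$ on $\Omega$ define its upward variation by

$$V_p(h)=p\sum_i\int(D_ih)^+\,d\pi_p .$$

For the indicator of an increasing set, this is $p$ times its total influence. We quote the following result in the case of increasing sets.

**Theorem 2.5** (Keevash, Lifshitz, Long and Minzer [12, Theorem 1.5])**.** *Let $0<p\le1/2$ and $K\ge1$. If $\mathcal B\subseteq\Omega$ is increasing and $V_p(\mathbb 1_{\mathcal B})<K\pi_p(\mathcal B)$, then there is a set $J$ with $|J|\le C_0K$ and $\pi_p(\mathcal B_J)\ge e^{-C_0K}$.*

**Lemma 2.6.** *Let $0<p\le1/2$. Let $h$ be a probability density with respect to $\pi_p$ that vanishes outside an increasing set $\mathcal B$, and let $V_p(h)\le K$. Then there is a set $J$ with $|J|\le C_1K$ and $\pi_p(\mathcal B_J)\ge e^{-C_1K}$.*

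*Proof.* The densities with the stated properties form a compact set. Choose one that maximises $\int|x|h(x)\,d\pi_p$. We claim that it is increasing.

Fix $i$, put $\bar h=(1-p)h_0+ph_1$, and define $Qh$ by

$$(Qh)_0=\min(h_0,\bar h),\qquad (Qh)_1=\max(h_1,\bar h).$$

Then $Qh$ vanishes outside $\mathcal B$ and $(D_iQh)^+=(D_ih)^+$. The map $Q$ preserves order and integrals. As in [4], for any two functions $h',h''$ this implies

$$\int(Qh'-Qh'')^+d\pi_p\le\int\big(Q(h'\vee h'')-Qh''\big)d\pi_p=\int(h'-h'')^+d\pi_p .$$

Applying this to the two restrictions of $h$ in each direction $j\ne i$ gives $V_p(Qh)\le V_p(h)$. Unless $D_ih\ge0$, the mean of $|x|$ is strictly larger under $Qh$. This proves the claim.

For increasing $h$ we have $V_p(h)=\int_0^\infty V_p(\mathbb 1_{h>c})\,dc$. So some non-empty level set $\mathcal B'\subseteq\mathcal B$ satisfies $V_p(\mathbb 1_{\mathcal B'})\le K\pi_p(\mathcal B')$. If $K>1/2$, apply Theorem 2.5 to $\mathcal B'$ with $3K$. If $K\le1/2$, the Poincaré inequality

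$$\pi_p(\mathcal B')(1-\pi_p(\mathcal B'))\le V_p(\mathbb 1_{\mathcal B'})$$

gives $\pi_p(\mathcal B')\ge1-K\ge e^{-2K}$, and $J=\emptyset$ suffices. □

**Theorem 2.7.** *Let $t,r,\delta,\kappa$ be as above, and assume that $\varepsilon\le1/(2r)$. Let $0<p_*\le1/(8r)$, and let $\mathcal A$ be increasing with $\pi_{p_*}(\mathcal A)\ge e^{-g}$, where $g>0$. Put $K=4r^2\varepsilon g/(s\delta)$. Then there is a set $J$ such that*

$$|J|\le\frac{r^2g}{s\kappa}+C_1K,\qquad \pi_{te^{2\delta}p_*}(\mathcal A_J)\ge e^{-C_1K}.$$

*Proof.* Let $p_*\le p\le e^\delta p_*$. The choice $J=\emptyset$, $\phi=\mathbb 1_{\mathcal A}$ has $\|T\phi\|_q\ge\pi_p(\mathcal A)\ge e^{-g}$ and $\|\phi^r\|_*\le1$. With Corollary 2.2, every solution $(J,\phi)$ of (2.2) therefore satisfies

$$-rg\le\Lambda(p)\le-\eta|J|\le0 .$$

In particular $|J|\le r^2g/(s\kappa)$.

The continuous function $\Lambda$ increases by at most $rg$ over an interval of length $\delta$ in $\log p$. By Lemma 2.4, some $p$ in this interval has a solution with

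$$p\sum_iz_i\le\frac{2r^2g}{s\delta}.$$

Lemma 2.3 then gives $tp\sum_ib_i\le K$.

Define $p'$ by $p'/(1-p')=e^\delta\,tp/(1-tp)$, so that $p'\le te^{2\delta}p_*\le1/2$. The function

$$h=Z^{-1}\psi^q\,\frac{d\pi_{tp}}{d\pi_{p'}}$$

is a probability density with respect to $\pi_{p'}$. It vanishes outside $\mathcal A_J$, because $\mathcal A_J$ is increasing. Separating the $i$-th factor of the likelihood ratio, we find

$$V_{p'}(h)=tp\,Z^{-1}\sum_i\mathbf E(\psi_1^q-e^\delta\psi_0^q)^+\le tp\sum_ib_i\le K .$$

Apply Lemma 2.6 to $\mathcal A_J$ and add the resulting set to $J$. □

## 3 Adding points to a Poisson process

We now transfer Theorem 2.7 to Poisson processes and choose its parameters. The total mass of $\mu$ does not enter the resulting bound.

**Theorem 3.1.** *Let $A$ be increasing and let $\mu$ be a finite measure. Assume that $\mathbf P_\mu(A)\ge\exp\{-ke^{-L}\}$ for some real $k>0$ and $L\ge2$. Then for every $t\ge1$ there is $\xi\in\mathcal N$ with $|\xi|\le k$ such that*

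$$\mathbf P_{t\mu}(\Pi+\xi\in A)\ge\exp\Big\{-k\,e^{-tL+C\sqrt{t(t-1)L\log L}}\Big\}. \tag{3.1}$$

*Proof.* Put $g=ke^{-L}$. If $L$ is bounded and $C$ is large, the right-hand side of (3.1) is at most $e^{-g}$, and $\xi=0$ suffices. So we assume that $L$ exceeds a large absolute constant.

*Step 1: factors up to 2.* Let $0\le u\le1$ and $R=\sqrt{uL\log L}$. We show that some $\xi$ with $|\xi|\le k$ satisfies

$$-\log\mathbf P_{(1+u)\mu}(\Pi+\xi\in A)\le g\,e^{-uL+12R}. \tag{3.2}$$

This is trivial if $uL\le144\log L$. Otherwise, choose the parameters of Section 2 as

$$\delta=1/L,\qquad t=(1+u)e^{-3\delta},\qquad r=\sqrt{uL/\log L},\qquad\kappa=4L^2e^{-L},$$

where $t$ has this meaning only within Step 1. Then

$$12\le r\le\sqrt L,\qquad R=r\log L=uL/r,\qquad s\ge1/L,\qquad\kappa\le2^{-r}/5 .$$

Moreover, $t-1\ge u-6/L$ gives $\theta L\ge uL-6-5R$, and $\theta\le1$. Hence

$$\log\varepsilon\le2r\log(8rL)+\log(60L^2)-\theta L\le-uL+10R\le-2R .$$

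In particular $\varepsilon\le1/(2r)$. When Theorem 2.7 is applied with $2g$ in place of $g$, its constants satisfy

$$\frac{2r^2g}{s\kappa}\le\frac k2,\qquad C_1K\le8C_1L^3\varepsilon g\le ge^{-uL+11R}\le\frac k2. \tag{3.3}$$

It remains to discretise. We may assume that $a=\mu(X)>0$. The measure $\mu$ is a Borel image of Lebesgue measure on $[0,a)$, so by pulling $A$ back we may take $\mu$ to be this Lebesgue measure.

Divide $[0,a)$ into $N=2^j$ equal intervals, and let $U_i$ be independent uniform points in them. The function

$$G(x)=\mathbf P\Big(\sum_{i\in x}\delta_{U_i}\in A\Big),\qquad x\in\Omega,$$

is increasing. The set $x(\Pi)$ of occupied intervals has law $\pi_{p_*}$ with $p_*=1-e^{-a/N}$. With probability tending to 1, no interval contains two points. On that event, $G(x(\Pi))$ is the conditional probability of $A$ given the interval counts. By martingale convergence, $G(x(\Pi))\to\mathbb 1_A$ in probability.

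Consequently, for large $N$ the increasing set

$$\mathcal A=\{x:\ G(x)\ge\exp(-ge^{-uL})\}$$

has $\pi_{p_*}(\mathcal A)\ge e^{-2g}$. For large $N$ we also have $p_*\le1/(8r)$ and $1-e^{-(1+u)a/N}\ge te^{2\delta}p_*$.

Take $J$ from Theorem 2.7 and put $\xi=\sum_{i\in J}\delta_{U_i}$, independently of $\Pi$. By (3.3), $|\xi|\le k$. Keep one randomly chosen point of $\Pi$ in each occupied interval outside $J$. These points are uniform in their intervals, so under the intensity $(1+u)\mu$ the event $\Pi+\xi\in A$ has probability at least

$$\mathbf E_{(1+u)\mu}\,G(x(\Pi)\cup J)\ge\exp\{-ge^{-uL}-ge^{-uL+11R}\}.$$

Some realisation of $\xi$ does at least as well, which proves (3.2). This gives (3.1) for $t\le2$.

*Step 2: factors $t>2$.* Write $t=\rho^j$ with an integer $j$ and $\sqrt2\le\rho\le2$. Put

$$k_i=2^{-i-1}k,\qquad L_0=L-\log2,\qquad L_{i+1}=\rho L_i\big(1-13\sqrt{\log L_i/L_i}\big).$$

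Since $L$ is large, $L_{i+1}\ge1.2L_i$. Suppose that an increasing event has probability at least $\exp\{-k_ie^{-L_i}\}$ under $\rho^i\mu$. By (3.2), adding at most $k_i$ points gives an increasing event of probability at least $\exp\{-k_{i+1}e^{-L_{i+1}}\}$ under $\rho^{i+1}\mu$.

Start with $A$ at $i=0$. After $j$ steps at most $k$ points have been added. By the geometric growth of $L_i$,

$$L_j\ge tL_0\Big(1-13\sum_i\sqrt{\log L_i/L_i}\Big)\ge tL-Ct\sqrt{L\log L}.$$

This gives (3.1), since $t\le2(t-1)$. □

**Example 3.1.** The leading term $tL$ in (3.1) cannot be improved. Let $k$ be an integer, and consider the coupon collector with $2k$ sites, each of mass $L+\log4$. The assumption of Theorem 3.1 holds. Any $k$ added points miss at least $k$ sites, so the left-hand side of (3.1) is at most $\exp\{-ke^{-tL-t\log4}\}$.

## 4 Optimisation with a fixed total mass

Throughout this section $A$ is non-trivial and increasing. Then $0<P(a)<1$ for $a>0$, and $P$ tends to 0 and 1 at the two ends of $(0,\infty)$. Rescaling the intensity shows that $0\le P(b)-P(a)\le b-a$ for $b\ge a$. The map $n\mapsto ne^{-a/n}$ is an increasing bijection of $(0,\infty)$, so (1.2) defines $n(a)$ uniquely.

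### 4.1 The effective number of coupons

**Theorem 4.1.** *Let $a,n>0$ and $m=a/n\ge2$. If $P(a)\ge\exp\{-ne^{-m}\}$, then for all $t\ge1$*

$$P(ta)\ge\exp\Big\{-n\,e^{-tm+C\sqrt{t(t-1)m\log m}}\Big\}. \tag{4.1}$$

*Consequently, if $m=a/n(a)$ exceeds an absolute constant, then*

$$n(b)\le\Big(1+C\sqrt{\tfrac{\log m}m}\Big)\,n(a)\qquad\text{for all }b\ge a. \tag{4.2}$$

*Proof.* If $m$ is bounded or $(t-1)m\le2\log m$, then (4.1) follows from $P(ta)\ge P(a)$. Otherwise $t'=t(1-1/m)\ge1$.

Choose $\mu$ of mass $a$ with $\mathbf P_\mu(A)\ge\exp\{-2ne^{-m}\}$. Apply Theorem 3.1 with the factor $t'$ and with

$$k=n/m,\qquad L=m-\log(2m).$$

For the resulting $\xi$, put

$$\mu'=t'\mu+tm\,\xi .$$

Its total mass is at most $t'a+tn=ta$.

A Poisson process with intensity $tm\,\xi$ dominates $\xi$ with probability at least $(1-e^{-tm})^{k}\ge\exp\{-2ke^{-tm}\}$. By superposition,

$$-\log P(ta)\le2ke^{-tm}+k\,e^{-t'L+C\sqrt{t(t-1)m\log m}} .$$

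Here $3k\le n$ and $t'L\ge tm-3t\log m$. Also $t\log m\le2(t-1)m$, so $t\log m\le\sqrt{2t(t-1)m\log m}$. This proves (4.1).

For (4.2), take $n=n(a)$ and $\beta=2C\sqrt{\log m/m}\le1$, with $C$ from (4.1). Put $n'=(1+\beta)n$. Then

$$-\log P(ta)\le ne^{-tm(1-\beta/2)}\le n'e^{-ta/n'},$$

so $n(ta)\le n'$. □

**Remark 4.1.** The improved measure $\mu'$ is a multiple of $\mu$ plus finitely many atoms. These atoms use at most the fraction $1/m$ of the available mass.

### 4.2 High intensity limits

We now let the event vary with the mass, and write $n_A$ for its effective number of coupons.

**Theorem 4.2.**

*(i) Let $A_j$ be non-trivial increasing events on arbitrary Polish spaces, and let $a_j,n_j>0$ satisfy $a_j/n_j\to\infty$. Suppose that*

$$n_{A_j}(\lambda a_j)/n_j\to\nu(\lambda)\in(0,\infty) \tag{4.3}$$

*for all $\lambda$ in a subset of $(0,\infty)$. Then $\nu$ is non-increasing on this subset.*

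*(ii) For every non-increasing $\nu:(0,\infty)\to(0,\infty)$ there are such $A_j,a_j,n_j$ for which (4.3) holds at all continuity points of $\nu$.*

*Proof.* Part (i) follows from (4.2), since $\lambda a_j/n_{A_j}(\lambda a_j)\to\infty$.

For (ii), take $X=\mathbb N$, $n_j=j$ and $a_j=j\log j$. Let $A_j$ be the event that the first

$$\big\lceil j\,\nu\big((|\Pi|+1)/a_j\big)\big\rceil$$

sites are all occupied. It is increasing because $\nu$ is non-increasing.

Let $\lambda$ be a continuity point and $0<\beta<\nu(\lambda)$. Put $a=\lambda a_j$ and $n^\pm=\lceil(\nu(\lambda)\pm\beta)j\rceil$. For every $\mu$ of mass $a$, the variable $|\Pi|$ is Poisson with mean $a$. So for large $j$, the number of required sites lies in $[n^-,n^+]$ outside an event of probability at most $e^{-ca}$, where $c>0$ does not depend on $j$ or $\mu$. Thus

$$P^+-e^{-ca}\le P(a)\le P^-+e^{-ca},\qquad P^\pm=(1-e^{-a/n^\pm})^{n^\pm}.$$

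Both $P^\pm$ and $1-P^\pm$ are of the form $e^{-o(a)}$. Hence $-\log P(a)$ lies between $(1-o(1))n^-e^{-a/n^-}$ and $(1+o(1))n^+e^{-a/n^+}$. It follows that

$$(1-o(1))n^-\le n_{A_j}(a)\le(1+o(1))n^+ .$$

Letting $\beta\downarrow0$ completes the proof. □

**Corollary 4.3.** *Fix $0<\gamma\le1$ and $t\ge1$. If $P(a)\ge\exp\{-a^{1-\gamma}\}$, then*

$$P(ta)\ge\exp\{-a^{1-t\gamma+o(1)}\}\qquad\text{as }a\to\infty,$$

*uniformly in $A$ and $X$. In particular, $P(ta)\to1$ for every $t>1/\gamma$. This conclusion fails for some events if $t<1/\gamma$.*

*Proof.* Choose $n$ with $ne^{-a/n}=a^{1-\gamma}$. Then $m=a/n\sim\gamma\log a$, and (4.1) gives the bound. For the coupon collector with $n$ sites and $a\sim\gamma'n\log n$, one has $-\log P(ta)=a^{1-t\gamma'+o(1)}$. Any $\gamma'$ with $\gamma<\gamma'<1/t$ gives the last assertion. □

**Corollary 4.4.** *Let $P(a_*)=1/2$, and assume that $\ell=\log a_*$ exceeds an absolute constant. Put*

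$$H(x)=\log\log_2\frac1{P(a_*(1+x/\ell))}.$$

*Then for $0\le x\le\ell/2$*

$$H(x)\le-x+C\sqrt{x\log\ell},\qquad H(-x)\ge x-C\sqrt{x\log\ell}.$$

*Proof.* At $a_*$, the number $m=a_*/n(a_*)$ solves $m+\log m=\ell-\log\log2$. So $\ell-\log\ell\le m\le\ell$. Apply (4.1) with $t=1+x/\ell$, and use $x\log\ell/\ell\le\sqrt{x\log\ell}$. This gives the first bound.

For the second, put $a=a_*(1-x/\ell)$ and $g=-\log P(a)\ge\log2$. We may assume that $g\le e^x$. Then $m=a/n(a)$ lies between $\ell-x-2\log\ell$ and $\ell$. For $t=a_*/a\le2$ this yields

$$x-4x\log\ell/\ell\le(t-1)m\le2x .$$

Now (4.1) gives $\log2\le g\exp\{-x+C\sqrt{x\log\ell}\}$. □

The Gumbel law of the coupon collector corresponds to $H(x)=-x$. Thus every optimised threshold with $a_*\to\infty$ is sharp. For $\log\ell\ll x\le\ell/2$, neither of its tails is heavier than the Gumbel tail, to leading order in $H$.

## 5 Applications and examples

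### 5.1 Monotone costs

Let $F\ge0$ be a measurable cost that does not increase when points are added. Examples from [15] are the total distance from subscribers to their nearest stations and the error of interpolating a convex function. Suppose that

$$v(a)=\inf\{\mathbf E_\mu F:\ \mu(X)=a\}$$

is positive and finite. Let $0<\beta_a\le1$ satisfy $\log(1/\beta_a)\le a^{o(1)}$.

Choose $\mu$ with $\mathbf E_\mu F\le(1+\beta_a/2)v(a)$. By Markov's inequality, the increasing event $\{F\le(1+\beta_a)v(a)\}$ has probability at least $\beta_a/4$. So Corollary 4.3 applies with every $\gamma<1$. For each fixed $t>1$ it gives measures $\mu'$ of mass $ta$ with

$$\mathbf P_{\mu'}\{F>(1+\beta_a)v(a)\}\le a^{1-t+o(1)} .$$

An optimum in the mean can therefore be matched with high probability, up to the factor $1+\beta_a$, at an arbitrarily small relative cost in mass. No concentration property of $F$ is needed.

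### 5.2 Catching every set of a family

Let $\mathcal S$ be a finite non-empty family of non-empty Borel sets, and let $A$ be the event that $\Pi$ meets all of them. Let $\tau^*$ be the fractional hitting number. It is the largest total $\sum_Sw_S$ of non-negative weights with $\sum_{S\ni x}w_S\le1$ for all $x$.

Finner's inequality [6] concerns non-negative functions $h_S$ of independent variables. It states that $\mathbf E\prod h_S^{w_S}\le\prod(\mathbf Eh_S)^{w_S}$, provided the functions depending on any one variable have total weight at most 1. Apply it to the counts in the atoms of the algebra generated by $\mathcal S$. For optimal weights and $\mu(X)=a$, Jensen's inequality then gives

$$\mathbf P_\mu(A)\le\prod_S(1-e^{-\mu(S)})^{w_S}\le\exp\{-\tau^*e^{-a/\tau^*}\}.$$

Thus $n(a)\ge\tau^*$ for all $a$. If this bound is nearly attained at one sufficiently large mass, even far below the threshold, then the threshold is determined.

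**Corollary 5.1.** *Consider families with $\tau^*\to\infty$, and numbers $m\le\log\tau^*$ tending to infinity arbitrarily slowly. If*

$$P(m\tau^*)\ge\exp\{-\tau^*e^{-(1-o(1))m}\},$$

*then any $a_*$ with $P(a_*)=1/2$ satisfies $a_*\sim\tau^*\log\tau^*$.*

*Proof.* The assumption gives $n(m\tau^*)\le(1+o(1))\tau^*$. By (4.2), $n(b)\sim\tau^*$ uniformly in $b\ge m\tau^*$. Hence $P(\lambda\tau^*\log\tau^*)\to1$ for $\lambda>1$. For $\lambda<1$ it tends to 0, because $n\ge\tau^*$. □

### 5.3 Product measures

Take $X=[N]$ with mass $-\log(1-p)$ at each site. Under $t\mu$, a site is occupied with probability $1-(1-p)^t\le tp$. So Theorem 3.1 holds on the cube for every $0<p<1$, with $\pi_p$ and $\pi_{\min(1,tp)}$ in place of $\mathbf P_\mu$ and $\mathbf P_{t\mu}$.

Let $L$ be a large absolute constant and $k=M\ge2$. If an increasing $\mathcal A$ has $\pi_p(\mathcal A)\ge\exp\{-Me^{-L}\}$, then some $J$ with $|J|\le M$ satisfies

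$$\pi_{p'}(\mathcal A_J)\ge0.999,\qquad p'=\min(1,Cp\log M).$$

Define $p_c$ by $\pi_{p_c}(\mathcal A)=1/2$. Suppose, as in [12, Theorem 1.6], that $\pi_{u}(\mathcal A_J)\le\pi_{u}(\mathcal A)^{0.01}$ whenever $|J|\le M$ and $p\le u\le p_c$. Since $2^{-0.01}<0.999$, it follows that

$$p_c\le Cp\log M .$$

The bound obtained there is $p_c\le M^Cp$.
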